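\documentclass[10pt, twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\def\E{\mathbb{E}}
\def\cost{\operatorname{cost}}
\def\area{\mathcal{A}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Coding in Place of Foresight: Optimal Worst-Case Backlog in Fading Multiple Access Channels without Queue-Length Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the backlog of undelivered data in a block-fading Gaussian multiple access channel with fixed powers and arbitrary exogenous arrivals and gains, in the limit of long slots. The benchmark is a clairvoyant scheduler that knows the future and uses a fraction $\rho<1$ of each instantaneous capacity region. We give a random code whose transmitters use no channel state, no queue lengths and no feedback; the receiver knows the gains. On every sample path and at every time, its expected backlog is at most $1/\zeta$ times the benchmark, where $\zeta>0$ solves $\zeta=1-e^{-\zeta/\rho}$. No causal scheme has a smaller factor valid for all numbers of users, even with all three kinds of information. This follows from an area law that characterizes a larger class of guarantees. By contrast, with $M$ users no causal rate allocation policy has any finite factor once $\rho>1/M$. For long deadlines, we also determine the optimal worst-case stretch to within one.
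\end{abstract}

\section{Introduction}
Data that arrive in bursts at the users of a fading multiple access channel (MAC) must wait until the channel can carry them. The usual treatment separates two layers. Information theory supplies a capacity region for each channel state \cite{Tse}, and a scheduler picks a point of that region in each slot, typically by looking at the queue lengths \cite{TE,ES}. For symmetric systems, such a scheduler can minimize the average delay among rate allocation policies \cite{YC}.

ParandehGheibi, M\'edard, Ozdaglar and Eryilmaz \cite{PMOE} asked how much queue-length information contributes. They identified the stability region of the MAC with its capacity region, so that throughput does not separate the information theory and queueing theory approaches. They then found by simulation that a policy which ignores the queues can do better in short sessions and file uploads. This leaves the question of what each approach can guarantee about undelivered data at a finite time.

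Scheduling under arbitrary arrivals and channels has been studied for stability \cite{AZ} and for utility relative to a finite look-ahead \cite{Neely}. On the coding side, the closest work is by Haeupler, Kim and M\'edard \cite{HKM}. They proved that random linear network coding delivers \emph{all} messages of a packet network at the first time at which routing could have done so in hindsight. Recovering packets from collisions also shortens delivery in erasure MACs \cite{PSM}. These results do not compare backlogs while the best schedule still has data waiting. That case is delicate, since a code that lacks a single equation may be unable to decode anything.

In this paper, we settle the worst-case form of the question for long slots and an unrestricted number of users. As in resource augmentation \cite{KP}, we compare with a clairvoyant scheduler limited to a fraction $\rho$ of the capacity region. The best factor by which a causal scheme can bound its backlog in terms of this benchmark is
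\begin{equation}\label{cstar}
c^*(\rho)=1/\zeta,\qquad \zeta=1-e^{-\zeta/\rho},\quad \zeta\in(0,1).
\end{equation}
For example, $c^*(0.5)\approx1.26$ and $c^*(0.9)\approx5.18$. The factor is attained by transmitters that know only their own data. Channel state, global queue lengths and output feedback together do not improve it. Rate allocation policies, including those of \cite{PMOE}, attain no finite factor when $\rho>1/M$. Thus the separation into two layers can increase the backlog without bound, although it costs no throughput.

The proofs borrow several ideas. Layers with unequal protection, and converses for them, appear in priority encoding \cite{PET} and in symmetric one-shot random access \cite{MFT}; see also \cite{Sanghavi} on partial decoding of rateless codes. Our chain rule argument is the one behind the area theorem for erasure channels \cite{AKB}. Each layer is a random tree code, as in \cite{CS}, decoded with a Fano metric \cite{Massey}. We connect these tools to queues through Fujishige's lexicographically optimal base \cite{Fujishige}, which governs both the clairvoyant backlog and the data that each layer delivers.

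Section II describes the model. Section III proves the area law and derives (\ref{cstar}). Section IV treats rate allocation policies. Section V considers deadlines and file uploads and discusses the scope of the results, and Section VI concludes.

\section{System Model}
There are $M$ users and one receiver. Time is divided into slots $t=1,2,\ldots$ of $n$ channel uses, and
\begin{equation}
Y(t)=\sum_{i=1}^M\sqrt{h_i(t)}\,X_i(t)+Z(t)\in\mathbb R^n ,
\end{equation}
where $Z(t)$ is white Gaussian noise. We scale the noise variance and the powers to one. Thus $\E\|X_i(t)\|^2\le n$ in every slot, and $h_i(t)$ is a signal-to-noise ratio. We take $\log$ to base two, put $C(x)=\frac12\log(1+x)$, and write $x(S)=\sum_{i\in S}x_i$. The capacity region of slot $t$ is
\[
C_g(t)=\{R\in\mathbb R_+^M: R(S)\le f_t(S)\text{ for all }S\},
\]
where $f_t(S)=C\big(\sum_{i\in S}h_i(t)\big)$.

At the start of slot $t$, user $i$ receives the \emph{burst} $(i,t)$, which consists of $\lfloor na_i(t)\rfloor$ independent fair bits. An \emph{instance} is an arbitrary choice of the nonnegative sequences $a$ and $h$. A random instance is assumed independent of the bits, the noise and the codebooks, and is handled by conditioning.

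\begin{definition}[Schedules and policies]
A \emph{$\rho$-schedule} is a sequence $\mu(t)\in\rho\,C_g(t)$ for which the queues $q_i(t)=q_i(t-1)+a_i(t)-\mu_i(t)$, started at zero, remain nonnegative. Its backlog is $q(t)=\sum_iq_i(t)$. The \emph{clairvoyant backlog} $b_\rho(t)$ is the least $q(t)$ over all $\rho$-schedules. A \emph{rate allocation policy} produces a $1$-schedule in which $\mu(t)$ is a possibly random function of the instance up to slot $t$.
\end{definition}

A general scheme may code across slots and use shared randomness $\Omega$. After each slot the receiver may irrevocably \emph{release} some bit positions. For each one it announces the value of the bit, or that the burst has no such position. The scheme is \emph{$\delta$-reliable} if, for every instance and every burst, the probability that any announcement about that burst is ever wrong is at most $\delta$. The backlog $Q(t)$ is the number of bits that have arrived but have not been released by the end of slot $t$. Hence $\sum_tQ(t)$ is the total delay of all bits.

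\begin{definition}[Oblivious and informed schemes]
In an \emph{oblivious} scheme, $X_i(t)$ depends only on $\Omega$ and the bursts of user $i$ up to slot $t$. The receiver uses only $\Omega$ and the outputs and gains so far. In an \emph{informed} scheme, every terminal also knows the instance up to the current slot and all previous output symbols, and therefore all queue lengths.
\end{definition}

A \emph{family} specifies for each $M$ a sequence of $\delta_n$-reliable schemes with $\delta_n\to0$ as $n\to\infty$. Its normalized backlog is $\bar Q(t)=\limsup_n\E Q(t)/n$.

We will use one consequence of reliability. Suppose a burst has content $W_e$, consisting of $A$ bits of which $Q_e(t)$ are unreleased. For $\delta\le1/2$,
\begin{equation}\label{fano}
H\big(W_e\mid\Omega,Y(1),\ldots,Y(t)\big)\le \E Q_e(t)+AH_b(\delta),
\end{equation}
where $H_b$ is the binary entropy. Indeed, read an announcement of absence as the value $0$. A released bit is then determined by its announcement and an error indicator of entropy at most $H_b(\delta)$.

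\section{Backlog of Codes and of Clairvoyant Schedules}
We begin with three known facts. A \emph{rank function} $F$ on a finite set $E$ is nondecreasing and submodular, with $F(\emptyset)=0$. Let $P(F)=\{y\ge0:y(V)\le F(V)\text{ for all }V\subseteq E\}$. A set $V$ is \emph{tight} for $y$ if $y(V)=F(V)$.

\begin{lemma}[Polymatroids \cite{Schrijver,Fujishige}]\label{poly}
Let $F,F'$ be rank functions on $E$ and let $a\in\mathbb R_+^E$.
\begin{enumerate}
\item[(i)] $P(F+F')=P(F)+P(F')$.
\item[(ii)] Every maximal element of $\{y\in P(F):y\le a\}$ satisfies $y(E)=\min_V[F(V)+a(E\setminus V)]$.
\item[(iii)] If all $a_e>0$, there is a unique $y\in P(F)$ for which every set $\{e:y_e\le sa_e\}$, $s\ge0$, is tight.
\end{enumerate}
\end{lemma}

Let $E_t$ be the set of bursts $e=(i,\tau)$ with $\tau\le t$, and put $a_e=a_i(\tau)$. For $V\subseteq E_t$, let $V[u]$ be the set of users who have received a burst of $V$ by slot $u$. Each map $V\mapsto f_u(V[u])$ is a rank function, and so is
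\[
F_t(V)=\sum_{u\le t}f_u(V[u]).
\]
Apply Lemma \ref{poly}(iii) to $F_t$ on the bursts with $a_e>0$. We call $\ell_e=a_e/y_e\in(0,\infty]$ the \emph{load} of burst $e$ at time $t$. Sums that involve loads run over these bursts.

\begin{lemma}\label{clair}
For every $\rho>0$,
\begin{equation}\label{brho}
b_\rho(t)=\max_{V\subseteq E_t}[a(V)-\rho F_t(V)]=\sum_ea_e\Big(1-\frac{\rho}{\ell_e}\Big)^+ .
\end{equation}
A single $\rho$-schedule attains $b_\rho(t)$ for all $t$.
\end{lemma}
\begin{IEEEproof}
Divide the service of each user among its bursts. A schedule then becomes a sequence $r_u\in P(\rho f_u(\cdot[u]))$ with $\sum_ur_u\le a$. Parts (i) and (ii) of Lemma \ref{poly} give the first equality. For the second, $a(V)-\rho F_t(V)\le\sum_e(a_e-\rho y_e)^+$, with equality at the tight set $\{e:\ell_e>\rho\}$.

Given a schedule and a time $t$, enlarge $r_1+\cdots+r_t$ to a maximal element of $\{y\in P(\rho F_t):y\le a\}$ and split it among the first $t$ slots. Reduce later service wherever a burst is exhausted. The backlog is now $b_\rho(t)$ at time $t$ and has not increased at any later time. Doing this for $t=T,T-1,\ldots,1$ gives a schedule that is optimal at all times up to $T$. Compactness of the set of schedules in the product topology completes the proof.
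\end{IEEEproof}

Thus the clairvoyant backlog charges each burst the fraction $(1-\rho/\ell_e)^+$ of its size. We ask which other charges a causal scheme can meet.

\begin{definition}[Profile]
A \emph{profile} is a continuous nondecreasing $G:[0,\infty]\to[0,\infty)$ with $G(0)=0$ and $G(z)=1$ for some finite $z$. Put
\[
\area(G)=\int_0^\infty(1-G(x))^+dx,\qquad b_G(t)=\sum_ea_eG(\ell_e).
\]
A family \emph{guarantees} $G$ if $\bar Q(t)\le b_G(t)$ for every $M$, every instance and every $t$.
\end{definition}

We write $b_G^\eta(t)$ and $b_\rho^\eta(t)$ for the values obtained when $\eta$ is added to every $a_i(\tau)$.

\begin{theorem}[Area law]\label{main}
For a profile $G$ and any $\gamma>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\area(G)\le1$.
\item[(b)] Some oblivious family guarantees $G$.
\item[(c)] Some informed family guarantees $G$ on the instances with gains in $\{0,\gamma\}$.
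\end{enumerate}
Moreover, if $\area(G)<1$, there are constants $n_0$ and $K\ge1$, depending only on $G$, with the following property. For all $M$, $n\ge n_0$ and $\delta\in(0,1)$, some $\delta$-reliable oblivious scheme satisfies
\begin{equation}\label{finite}
\E Q(t)\le n\,b_G^{\kappa/n}(t)+\delta,\qquad \kappa=K\Big(M+\log\frac1\delta\Big),
\end{equation}
on every instance and at every time.
\end{theorem}

Clearly (b) implies (c). We prove (\ref{finite}) and that (a) implies (b), and then that (c) implies (a).

\subsection{Achievability}
We first build one layer, which has $m$ channel uses per slot. In each slot $\tau$, user $i$ feeds it a binary string $w_i(\tau)$, possibly empty. For every user and every finite sequence of strings, the codebook holds an independent $\mathcal N(0,I_m)$ vector. In slot $u$, user $i$ sends the vector indexed by $(w_i(1),\ldots,w_i(u))$.

Fix $\theta\in(0,1)$ and $\kappa_0>0$, and let $\cost(w)=(1+\theta)|w|+\kappa_0$. The cost of several strings is the sum of their costs. A \emph{candidate} $v$ assigns to each user $i$ a sequence of $\sigma_i\ge0$ strings. It therefore specifies the input of user $i$ in the slots $u\le\sigma_i$. Let $p_u(\cdot|v)$ be the output density in slot $u$ when the specified inputs are sent and all other inputs are independent $\mathcal N(0,I_m)$ vectors. Writing $Y(u)$ for the output of this layer, define
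\[
\Lambda(v)=\sum_u\log\frac{p_u(Y(u)|v)}{p_u(Y(u)|\emptyset)}-\cost(v).
\]
At the end of slot $\max_i\sigma_i$, the receiver \emph{accepts} $v$ if $\Lambda(v)\ge\Lambda(v')$ for every $v'$ obtained by truncating sequences of $v$. It releases the string $(i,\tau)$ as soon as it accepts a candidate with $\sigma_i\ge\tau$, and announces that candidate's string. Ties are broken by a fixed enumeration.

\begin{lemma}\label{layer}
There is $K_\theta$ such that the following holds for all $M$, $m$ and $\delta\in(0,1)$ when $\kappa_0=K_\theta(M+\log(1/\delta))$. The layer is $\delta$-reliable. Further, let $U\subseteq E_t$ be tight for some $y\in P(F_t)$, and suppose that
\begin{equation}\label{margin}
(1+\theta)\cost(w_e)\le(1-\theta)\,m\,y_e,\qquad e\in E_t\setminus U .
\end{equation}
Then the expected number of unreleased bits outside $U$ at time $t$ is at most $\delta$.
\end{lemma}
\begin{IEEEproof}
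Condition on the true strings.

\emph{Reliability.} Suppose an accepted $v$ is wrong about $(i,\tau)$. Let $s_j$ be the length of the longest correct initial segment of its $j$-th sequence, and let $I_j=\{s_j+1,\ldots,\sigma_j\}$. Let $J$ be the maximal interval of slots in $\bigcup_jI_j$ that contains $\tau$. Each $I_j$ lies in $J$ or is disjoint from it. Form $v'$ by truncating to length $s_j$ every sequence with $I_j\subseteq J$. If this removes $k$ strings, then $1\le|J|\le k$.

The difference $\Lambda(v)-\Lambda(v')$ is a log-likelihood ratio over the slots of $J$, minus the cost of the removed strings. In these slots $v'$ specifies only true codewords. The additional codewords of $v$ have false indices, so they are independent of all true ones. Given all these specified codewords, the outputs in $J$ have density $\prod_{u\in J}p_u(\cdot|v')$. The likelihood ratio thus has mean one. By Markov's inequality, $\Lambda(v)\ge\Lambda(v')$ has probability at most $2^{-x}$, where $x$ is the cost of the removed strings.

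This event is determined by $J$, by the removed strings, and by the $2M$ sequence lengths in $v$ and $v'$ clipped to $[\min J-1,\max J]$. For a given $k$, the interval and the clipped lengths have at most $(k+1)^{2M+2}\le2^{(2M+2)k}$ values. Also $\sum_w2^{-\cost(w)}=2^{-\kappa_0}/(1-2^{-\theta})$. The probability that $(i,\tau)$ is ever announced wrongly is therefore at most
\[
\sum_{k\ge1}\Big(\frac{2^{2M+2-\kappa_0}}{1-2^{-\theta}}\Big)^k ,
\]
which is at most $\delta$ if $K_\theta$ is large enough.

\emph{Delivery.} Call $V\subseteq E_t$ \emph{closed} if $(j,\tau)\in V$ implies $(j,\tau')\in V$ for $\tau\le\tau'\le t$. The set $U$ is closed. Indeed, adding such a later burst $e$ does not change $F_t(U)$, so if $e\notin U$ then tightness forces $y_e=0$, contrary to (\ref{margin}).

For closed $V$, let $v_V$ be the candidate made of the true strings in $E_t\setminus V$. The users it leaves unspecified in slot $u\le t$ are exactly $V[u]$. Let $V^*$ maximize $\Lambda(v_V)$. Then $v_{V^*}$ is accepted, so every string outside $V^*$ has been released by time $t$. It remains to bound $\E\cost(V^*\setminus U)$.

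Fix a closed $V$ with $V'=V\setminus U\ne\emptyset$. Then
\begin{equation}\label{diff}
\Lambda(v_{V\cap U})-\Lambda(v_V)=\imath-\cost(V'),
\end{equation}
where $\imath$ is a sum of independent information densities of scalar Gaussian channels with Gaussian inputs. Slot $u$ contributes $m$ terms, each of mean $\Delta_u=f_u(V[u])-f_u((V\cap U)[u])$. A term of mean $\Delta$ is distributed as
\[
\Delta+\tfrac12\sqrt\nu\,(N_1^2-N_2^2)\log e,\qquad \nu=1-2^{-2\Delta},
\]
with $N_1,N_2$ independent standard normal variables. Its contribution to $\E2^{-\theta\imath}$ is the factor
\[
2^{-\theta\Delta}(1-\theta^2\nu)^{-1/2}\le2^{-\theta(1-\theta)\Delta},
\]
because $1-\theta^2\nu\ge(1-\nu)^{\theta^2}$. By submodularity and tightness,
\begin{align*}
\sum_u\Delta_u&=F_t(V)-F_t(V\cap U)\\
&\ge F_t(V\cup U)-F_t(U)\ge y(V').
\end{align*}
The Chernoff bound and (\ref{margin}) show that (\ref{diff}) is nonpositive with probability at most $2^{-\theta^2\cost(V')}$. It must be nonpositive if $V^*=V$.

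The random variable (\ref{diff}) depends on $V$ only through $V'$ and through the sets $V[u]$ at the slots in which $V'$ has a burst. Let $|V'|=k$. For each user, the bursts of $V'$ form an interval whose right end is fixed by $U$. So there are at most $(k+1)^M$ choices of $V'$. The sets $V[u]$ increase with $u$, so on at most $k$ slots they have at most $(k+1)^M$ values. Choose $K_\theta$ so that $x\le2^{\theta^2x/2}$ for $x\ge\kappa_0$. Since $\cost(V')\ge k\kappa_0$,
\[
\E\cost(V^*\setminus U)\le\sum_{k\ge1}\big(4^M2^{-\theta^2\kappa_0/2}\big)^k ,
\]
which is again at most $\delta$ for large $K_\theta$.
\end{IEEEproof}

We now combine layers. Let $\area(G)<1$ and put $x_j=\min\{x:G(x)\ge j/L\}$ for $j=1,\ldots,L$. These numbers are positive and finite, and $\frac1L\sum_jx_j\le\area(G)+x_L/L$, where $x_L$ does not depend on $L$. We can therefore fix $L$, $\theta$ and $n_0$ so that the integers
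\[
m_j=\Big\lceil\frac{(1+\theta)^2}{1-\theta}\cdot\frac{nx_j}{L}\Big\rceil
\]
have sum at most $n$ for all $n\ge n_0$. Layer $j$ gets its own $m_j$ channel uses in each slot. It carries the bits of each burst whose positions equal $j$ modulo $L$, and uses Lemma \ref{layer} with $\delta/L$ in place of $\delta$. Choose $K$ so that $\kappa\ge L(\kappa_0+1)$ for all $M$ and $\delta$, and put $a'_e=a_e+\kappa/n$. Each string of burst $e$ then has length at most $na_e'/L$ and cost at most $(1+\theta)na'_e/L$.

Fix $t$, and let $y$ and $\ell$ be the vector and the loads that belong to $a'$. The set $U_j=\{e:\ell_e>x_j\}$ is tight. Outside it $y_e\ge a'_e/x_j$, so (\ref{margin}) holds for layer $j$. Hence
\[
\E Q(t)\le\sum_ena'_e\,\frac{|\{j:x_j<\ell_e\}|}{L}+\delta .
\]
Since $x_j<\ell_e$ implies $G(\ell_e)\ge j/L$, the fraction is at most $G(\ell_e)$. This proves (\ref{finite}).

To deduce (b), we note that $b_G(t)$ is continuous in $a$. The function $s\mapsto G(1/s)$ is continuous on $[0,\infty)$ and vanishes at infinity. It is thus a uniform limit of linear combinations of the functions $(1-\rho s)^+$, $\rho>0$. By (\ref{brho}), $b_G(t)$ is a locally uniform limit of linear combinations of the continuous functions $b_\rho(t)$.

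Now let $\area(G)\le1$. Each profile $(1+1/j)G$ has area less than one. Apply (\ref{finite}) to it with $\delta=1/n$, and let $j\to\infty$ so slowly that $n\ge n_0$ and $\kappa/n\to0$. The resulting oblivious family guarantees $G$. \hfill$\blacksquare$

\subsection{Converse}
Fix $\gamma>0$ and $\alpha>0$. For a nonempty set $S$ of users, define the instance $\mathcal I_S$ as follows. In slot 1 every user has gain $\gamma$ and $a_i(1)=\alpha$. There are no later arrivals. From slot 2 on, the users in $S$ have gain $0$ and the others have gain $\gamma$. Let $W=(W_1,\ldots,W_M)$ be the contents of the bursts. By causality, the law of $(\Omega,W,Y(1))$ does not depend on $S$.

We need to know that feedback hardly helps in slot 1 when $M$ is large. This is known, and the exact feedback sum capacity is given in \cite{SGK}. We include a short proof based on the dependence balance idea of \cite{HW}.

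\begin{lemma}\label{fb}
Every informed scheme has $I(W;Y(1)|\Omega)\le nR_M$, where $R_M$ depends only on $M$ and $\gamma$, and $R_M/C(M\gamma)\to1$ as $M\to\infty$.
\end{lemma}
\begin{IEEEproof}
Write the mutual information as $nR$. Let $X_{ik},Y_k,Z_k$ be the $k$-th symbols of the slot, and let $\mathcal G_k=\sigma(\Omega,Y_1,\ldots,Y_{k-1})$. Put $I_{ik}=I(W_i;Y_k|\mathcal G_k)$. The $W_i$ are independent given $\Omega$, so $\sum_{i,k}I_{ik}\le nR$.

Let $\xi_k$ be the sign of $Y_k-\E[Y_k|\mathcal G_k]$, and let $\tilde\xi_k=\xi_k-\E[\xi_k|\mathcal G_k]$. Then
\[
d_k:=\E\big|Y_k-\E[Y_k|\mathcal G_k]\big|=\E[Z_k\tilde\xi_k]+\sqrt\gamma\sum_i\E[X_{ik}\tilde\xi_k].
\]
The first term is at most one. By Pinsker's inequality, $\E[\tilde\xi_k|W_i,\mathcal G_k]$ has second moment at most $2I_{ik}$. Since $X_{ik}$ is determined by $W_i$ and $\mathcal G_k$, we get $\E[X_{ik}\tilde\xi_k]\le(2I_{ik}\E X_{ik}^2)^{1/2}$. The Cauchy--Schwarz inequality now gives $\frac1n\sum_kd_k\le1+\sqrt{2M\gamma R}$.

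The differential entropy of $Y_k$ given $\mathcal G_k$ is at most that of a Laplace variable with mean absolute value $d_k$, namely $\log(2ed_k)$. Subtracting the entropy of the noise and using concavity, we obtain $2^R\le2(1+\sqrt{2M\gamma R})$. The largest $R$ that satisfies this is $\frac12\log M+O(\log\log M)$.
\end{IEEEproof}

In $\mathcal I_S$, the outputs after slot 1 are functions of $\Omega$, $Y(1)$, $W_{S^c}$ and fresh noise. Hence (\ref{fano}) gives, for every $T\ge1$,
\[
\sum_{i\in S}H\big(W_i\,|\,\Omega,Y(1),W_{S^c}\big)\le\E_SQ(T)+|S|\lfloor n\alpha\rfloor H_b(\delta),
\]
where $\E_S$ refers to $\mathcal I_S$. Put $\omega(S)=1/\big(|S|\binom M{|S|}\big)$. Expand $H(W|\Omega,Y(1))$ by the chain rule in a uniformly random order of the users. For $i\in S$, the probability that the predecessors of $i$ are exactly $S^c$ is $\omega(S)$. Since $\sum_S\omega(S)|S|=M$, Lemma \ref{fb} yields
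\begin{equation}\label{key}
\sum_S\omega(S)\,\E_SQ(T)\ge M\lfloor n\alpha\rfloor\big(1-H_b(\delta)\big)-nR_M .
\end{equation}

Next we find the loads in $\mathcal I_S$ at time $T$. Let $k=|S|$. Set $y_i=C(k\gamma)/k$ for $i\in S$, and for $i\notin S$ set
\[
y_i=\frac{C(M\gamma)-C(k\gamma)+(T-1)\,C((M-k)\gamma)}{M-k}.
\]
This vector lies in $P(F_T)$. Its part from slot 1 is the average of the successive decoding vertices in which $S$ is decoded last, and each later slot is shared equally by $S^c$. Both $S$ and the set of all users are tight. So for large $T$ this is the vector of Lemma \ref{poly}(iii). The loads equal $k\alpha/C(k\gamma)$ on $S$ and tend to zero elsewhere.

Assume (c). Divide (\ref{key}) by $n$, and let $n\to\infty$ and then $T\to\infty$. Since $G(0)=0$,
\[
M\alpha-R_M\le\alpha\sum_{k=1}^MG\Big(\frac{k\alpha}{C(k\gamma)}\Big).
\]
Let $z$ be the first point with $G(z)=1$, and choose $\alpha=zC(M\gamma)/M$. Then
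\begin{equation}\label{riemann}
\frac zM\sum_{k=1}^M\Big[1-G\Big(\frac{zk}M\cdot\frac{C(M\gamma)}{C(k\gamma)}\Big)\Big]\le\frac{R_M}{C(M\gamma)} .
\end{equation}
For fixed $x\in(0,1]$ we have $C(M\gamma)/C(\lceil xM\rceil\gamma)\to1$. By bounded convergence, the left side tends to $\int_0^z(1-G(x))\,dx=\area(G)$, while the right side tends to one. This gives (a) and completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\subsection{The Optimal Factor}
For a random instance, write $\langle x\rangle=\limsup_T\frac1T\sum_{t\le T}\E x(t)$. Call the instance \emph{$\rho$-stable} if $\langle b_\rho^\eta\rangle<\infty$ for some $\eta>0$. This holds, for example, when an irreducible finite-state Markov chain drives the arrivals and gains, and the mean arrival vector is interior to $\rho$ times the throughput capacity region \cite{GNT}.

\begin{theorem}\label{ratio}
Let $0<\rho<1$ and $\gamma>0$, and let $c^*=c^*(\rho)$ be given by (\ref{cstar}).
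\begin{enumerate}
\item[(a)] Some oblivious family satisfies $\bar Q(t)\le c^*b_\rho(t)$ for every $M$, every instance and every $t$. No informed family does so with a smaller constant, even for gains in $\{0,\gamma\}$.
\item[(b)] For $c>c^*$, one oblivious family satisfies $\limsup_n\langle Q\rangle/n\le c\langle b_\rho\rangle$ on every $\rho$-stable random instance.
\item[(c)] For $c<c^*$, there is a $\rho$-stable finite-state Markov instance, with gains in $\{0,\gamma\}$ and sufficiently many users, on which every informed family has $\liminf_n\langle Q\rangle/n>c\langle b_\rho\rangle$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It suffices to consider $c>1$. The profile $G(x)=c(1-\rho/x)^+$ has $b_G=c\,b_\rho$. It reaches one at $z=\rho c/(c-1)$, and
\[
\area(G)=\rho+\int_\rho^z\Big(1-c+\frac{c\rho}x\Big)dx=\rho\,c\ln\frac c{c-1}.
\]
This decreases strictly from $\infty$ to $\rho$ as $c$ increases, and equals one at $c^*$. Theorem \ref{main} gives (a).

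By (\ref{brho}), $b_\rho^\eta(t)$ is convex in $\eta$. For $\kappa/n\le\eta$ this gives
\[
b_\rho^{\kappa/n}(t)\le b_\rho(t)+\frac\kappa{n\eta}\,b_\rho^\eta(t).
\]
Averaging (\ref{finite}) with $\delta=1/n$ proves (b).

For (c), we have $\area(G)>1$, so (\ref{riemann}) fails for some $M$. With $\alpha=zC(M\gamma)/M$, this says that
\begin{equation}\label{gap}
M\alpha-R_M>c\sum_S\omega(S)\big(|S|\alpha-\rho C(|S|\gamma)\big)^+ .
\end{equation}
Fix an integer $T_0$ with $T_0\rho C(\gamma)>M\alpha$. The instance runs in cycles. Each cycle draws $S$ independently, with probability proportional to $\omega(S)$, and follows $\mathcal I_S$ for $T$ slots. It ends with $T_0$ slots in which all gains are $\gamma$. These slots can clear all queues with room to spare, so the instance is $\rho$-stable.

Consider the $\rho$-schedule that serves $S$ equally in the first slot, then serves $S^c$, and clears the rest at the end. Its backlog is $(|S|\alpha-\rho C(|S|\gamma))^+$ in all but at most $2T_0$ slots of a cycle, and never exceeds $M\alpha$. For an informed scheme, (\ref{key}) applies at each of the first $T$ slots of each cycle. To see this, condition on the earlier sets $S$ and absorb the earlier bits and noise into $\Omega$. For large $T$, (\ref{gap}) now gives (c).
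\end{IEEEproof}

By (b), a bound on the mean backlog of any scheduler in the $\rho$-scaled channel carries over, up to the factor $c$, to transmitters that never coordinate. By (c), knowing the statistics does not improve the worst-case factor.

\section{Dynamic Rate Allocation Policies}
The greedy and max-weight policies compared in \cite{PMOE} are rate allocation policies in our sense, once unused service is dropped and data held by a congestion controller are counted as backlog. In the range of $\rho$ for which it has a finite factor, no such policy improves on equal time division.

\begin{theorem}\label{policy}
Fix $M\ge2$. If $\rho\le1/M$, equal time division satisfies $q(t)\le b_\rho(t)$ on every instance. If $1/M<\rho\le1$, then for every rate allocation policy and every $B$ there is an instance on which $b_\rho(t)=0$ and $\E q(t)\ge B$ for all large $t$.
\end{theorem}
\begin{IEEEproof}
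Equal time division offers user $i$ the rate $f_t(\{i\})/M$. If $\rho\le1/M$, this is at least its rate in any $\rho$-schedule, which proves the first claim.

If $\rho>1/M$, choose $\gamma$ so large that $\epsilon=\rho C(\gamma)-C(M\gamma)/M>0$. Take an integer $N\ge B/\epsilon$. Let $a_i(1)=N\rho C(\gamma)$ for all $i$, with no later arrivals, and let all gains equal $\gamma$ for $N$ slots. Some user $i$ receives expected service at most $NC(M\gamma)/M$ in these slots. From then on, set its gain to zero and keep the others at $\gamma$. Its expected queue stays at least $N\epsilon$. A clairvoyant schedule serves user $i$ in the first $N$ slots and the others afterwards.
\end{IEEEproof}

A policy must decide whom a slot serves before it learns who will lose the channel. The code postpones that decision. When the remaining users are decoded, their signals are subtracted from the stored outputs, and the early slots then serve the user who has disappeared.

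\section{Deadlines, File Uploads and Discussion}
We turn to two scenarios of limited duration. In the first, every burst has a deadline. Call an instance \emph{$(\rho,D)$-feasible} if some $\rho$-schedule finishes every burst $(i,\tau)$ by slot $\tau+D$. A family, which may depend on $\rho$ and $D$, has \emph{stretch} $\beta$ if on every such instance each burst $e=(i,\tau)$ satisfies $\E Q_e(\tau+\lfloor\beta D\rfloor)=o(n)$.

\begin{theorem}\label{deadline}
Let $0<\rho<1$ and let $D\ge2$ be an integer. Some oblivious family has stretch $1/(1-\rho)$ for all $M$. For every positive integer $r<1/(1-\rho)$, every informed family has stretch at least $r-(r-1)/D$, already for $M=2$.
\end{theorem}
\begin{IEEEproof}
Let $N=\lfloor D/(1-\rho)\rfloor+1$ and $g=N-D$, so that $\rho'=\rho N/g<1$. Divide each slot into $N$ blocks of $\lfloor n/N\rfloor$ channel uses. For each integer $s$, run a separate copy of the scheme in (\ref{finite}) on block $s\bmod N$ of the slots $s,\ldots,s+N-1$, ignoring slots before the first. Use the profile $c(1-\rho'/x)^+$ with $c>c^*(\rho')$, and $\delta=1/n$. Copy $s$ carries the bits in positions $s\bmod g$ of the bursts that arrive in slots $s,\ldots,s+g-1$.

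Every bit of a burst $(i,\tau)$ belongs to one copy, and that copy ends by slot $\tau+N-1$. Relative to the block length, the arrivals of a copy tend to $(N/g)a_e$. By feasibility, a $\rho'$-schedule clears these limiting arrivals by slot $s+N-1$. By (\ref{finite}) and the continuity of $b_{\rho'}$, the copy ends with $o(n)$ unreleased bits in expectation. This proves the first claim.

For the converse, let $t_j=1+j(D-1)$ for $0\le j<r$. A burst $W_j$ of normalized size $\rho C(\gamma)$ arrives in slot $t_j$, at the two users alternately. In the base instance, both gains are $\gamma$ in the slots $t_1,\ldots,t_{r-1}$ and $t_{r-1}+D$, and zero otherwise. Serving the bursts in order in these slots shows that it is $(\rho,D)$-feasible.

For $1\le j<r$, variant $j$ agrees with the base instance through slot $t_j$ and has no later arrivals. In slot $t_j+1$ the owner of $W_{j-1}$ has gain $\gamma$, and all other later gains vanish. This variant is feasible too: serve $W_j$ in slot $t_j$ and $W_{j-1}$ in slot $t_j+1$. Its outputs after $t_j$ are functions of $\Omega$, earlier outputs, $W_0,\ldots,W_{j-1}$ and fresh noise. For any finite stretch, (\ref{fano}) therefore gives
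\[
H\big(W_j\mid\Omega,Y(1),\ldots,Y(t_j),W_0,\ldots,W_{j-1}\big)=o(n).
\]
By causality, the same holds in the base instance.

If $\beta<r-(r-1)/D$, then $W_0$ is due before slot $t_{r-1}+D$. In the base instance its entropy given $\Omega$ and the outputs through $t_{r-1}$ is then $o(n)$ as well. By the chain rule, these outputs carry $rn\rho C(\gamma)-o(n)$ bits. They include only $r-1$ slots with nonzero gain, each with received signal power at most $4\gamma$. Hence $r\rho C(\gamma)\le(r-1)C(4\gamma)$. Letting $\gamma\to\infty$ contradicts $r<1/(1-\rho)$.
\end{IEEEproof}

The second scenario is the file upload of \cite{PMOE}, with gains given by independent identical Markov chains. It shows that the advantage of coding needs neither an adversary nor a reduced capacity region.

\begin{theorem}\label{upload}
Fix $\gamma>0$ and let $M$ be large. Each user receives one file in slot 1, of normalized size $\alpha=\frac32C(M\gamma)/M$. The gains are independent chains on $\{0,\gamma\}$ that start at $\gamma$, leave $\gamma$ with probability $1/2$, and leave $0$ with probability $p$. At each time $t\ge2$, the expected fraction of data still undelivered is at least $(1-p)^{t-2}/6$ under every rate allocation policy. For one oblivious family it is at most $e^{-M/200}$ in the limit $n\to\infty$.
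\end{theorem}
\begin{IEEEproof}
A policy leaves at least a third of the data after slot 1. Independently of its choice, each user has gain zero throughout slots $2,\ldots,t$ with probability $(1-p)^{t-2}/2$. This gives the lower bound.

By Hoeffding's inequality, at least $0.45M$ users have gain $\gamma$ in slot 2, except with probability $e^{-M/200}$. Suppose this happens, and let $V$ consist of $j$ files. If $j\le0.6M$, concavity gives
\[
F_2(V)\ge\frac{j}{0.6M}\,C(0.6M\gamma)=\Big(\frac{10}9-o(1)\Big)j\alpha
\]
as $M\to\infty$. If $j>0.6M$, then
\[
F_2(V)\ge C(0.6M\gamma)+C(0.05M\gamma)=\Big(\frac43-o(1)\Big)M\alpha .
\]
By (\ref{brho}), $b_{0.95}(t)=0$ for $t\ge2$ when $M$ is large. Theorem \ref{ratio}(a) then gives $\bar Q(t)=0$.
\end{IEEEproof}

Some limits of these results should be noted. The optimality in Theorems \ref{main} and \ref{ratio} is in the worst case over instances and numbers of users. For a fixed $M$ or a particular traffic law, queue-length information may well reduce the backlog. Our lower bounds tie the arrivals to the channel state, and we do not claim them for stationary arrivals independent of the fading. The comparison in Theorem \ref{ratio} is with a scheduler slowed to $\rho<1$, so it makes no claim about heavy traffic at equal capacities. Finally, $Q(t)$ counts undelivered data and not buffer space. Our transmitters keep their whole history, and the decoder is not computationally efficient.

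\section{Conclusion}
We compared coding and rate allocation on individual sample paths of a fading MAC with fixed powers and long slots. A profile can be guaranteed for all numbers of users exactly when its area is at most one, whether or not the transmitters have channel state, queue lengths or feedback. Against a clairvoyant scheduler with a fraction $\rho$ of the capacity region, this gives the optimal factor $c^*(\rho)$. Rate allocation policies have no finite factor for $\rho>1/M$. The optimal factor for a fixed number of users remains open.

\begin{thebibliography}{99}
\bibitem{Tse} D. Tse and S. Hanly, ``Multiaccess fading channels, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{ES} A. Eryilmaz and R. Srikant, ``Fair resource allocation in wireless networks using queue-length-based scheduling and congestion control,'' in \emph{Proc. IEEE INFOCOM}, 2005.
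\bibitem{YC} E. Yeh and A. Cohen, ``Throughput and delay optimal resource allocation in multiaccess fading channels,'' in \emph{Proc. IEEE ISIT}, 2003.
\bibitem{PMOE} A. ParandehGheibi, M. M\'edard, A. Ozdaglar, and A. Eryilmaz, ``Information theory vs. queueing theory for resource allocation in multiple access channels,'' arXiv:0810.1267, 2008.
\bibitem{AZ} M. Andrews and L. Zhang, ``Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data,'' \emph{J. ACM}, vol. 52, 2005.
\bibitem{Neely} M. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.
\bibitem{HKM} B. Haeupler, M. Kim, and M. M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011.
\bibitem{PSM} A. ParandehGheibi, J. K. Sundararajan, and M. M\'edard, ``Collision helps: Algebraic collision recovery for wireless erasure networks,'' arXiv:1001.1948, 2010.
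\bibitem{KP} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol. 47, 2000.
\bibitem{PET} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{MFT} P. Minero, M. Franceschetti, and D. Tse, ``Random access: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Sanghavi} S. Sanghavi, ``Intermediate performance of rateless codes,'' in \emph{Proc. IEEE ITW}, 2007.
\bibitem{AKB} A. Ashikhmin, G. Kramer, and S. ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.
\bibitem{CS} C. Chang and A. Sahai, ``Sequential random coding error exponents for multiple access channels,'' in \emph{Proc. WirelessCom}, 2005.
\bibitem{Massey} J. Massey, ``Variable-length codes and the Fano metric,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
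\bibitem{Fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol. 5, 1980.
\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003, ch. 44.
\bibitem{SGK} E. Sula, M. Gastpar, and G. Kramer, ``Sum-rate capacity for symmetric Gaussian multiple access channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{HW} A. Hekstra and F. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
\bibitem{GNT} L. Georgiadis, M. Neely, and L. Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol. 1, 2006.
\end{thebibliography}

\end{document}
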